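# Knowing When Arms Die Is Worth a Factor log K in Mortal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mortal bandit the arms are born and expire, and experiments suggest that a player who knows the expiry dates earns substantially more. We determine how much more, for arbitrary independent priors and arbitrary schedules with at most $K$ arms alive at once. A player who is told each lifetime at birth can earn a constant fraction of the reward of the best policy that knows the entire schedule. A player who is told nothing about lifetimes can earn a fraction $\Omega(1/\log K)$, and this is optimal. The same law governs near-optimality: matching 99% of that policy's reward per pull takes a constant factor more traffic with lifetimes, and a factor $\Theta(\log K)$ without them. For noiseless rewards we also find the constant: the largest possible gain from knowing lifetimes is a factor $(2+o(1))\ln K$.

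## 1 INTRODUCTION

Ads, coupons and news stories are available for a limited time, and what a recommender learns about one of them becomes useless when it expires. Chakrabarti et al. (2008) modeled this as the *mortal* bandit problem and solved a stationary version with noiseless rewards. Later work bounds the regret against the best living arm (Kleinberg et al., 2010; Bnaya et al., 2013; Jia et al., 2023). Tracà, Rudin and Yan (2019) pointed out that expiry dates are often known. Their algorithms avoid exploring dying arms and collect many more clicks on news data. Their guarantees, however, are upper bounds for particular algorithms, so the observed advantage could come from the information or from weak competitors. This leaves open a basic question: *how much does knowledge of lifetimes buy when both players play as well as they can?*

We answer it without assuming stationarity, a common prior or any model of the lifetimes. Our benchmark is the Bayes-optimal policy that knows all births and deaths in advance. Constant-factor approximations of Bayes-optimal reward are known for a fixed set of arms (Guha and Munagala, 2013), and for Pandora's box with known time constraints (Amanatidis et al., 2024). For full-information experts, Shayestehmanesh et al. (2019) showed that knowing the order of deaths can save a factor $\sqrt{\log K}$ in worst-case regret. We know of no earlier bandit algorithm that competes with our benchmark on every schedule, with or without lifetimes.

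Several of our tools are borrowed. The finite-horizon index is due to Bradt et al. (1956), and its running minimum is the prevailing charge of Weber (1992). Decoupling arms by a price follows Whittle (1988) and Guha and Munagala (2013). Exponentially growing commitment probabilities come from Awerbuch et al. (1996), and trading speed for clairvoyance comes from Kalyanasundaram and Pruhs (2000).

Section 2 gives the algorithms and their guarantees. Section 3 gives matching lower bounds and explains why we compare rewards rather than regrets. Proofs are in the Supplement.

## 2 ALGORITHMS FOR EXPLORING WITH AND WITHOUT KNOWN ARM LIFE

The game lasts $n$ turns. Arm $j$ is alive during $L_j=\{s_j,\dots,l_j\}$. At turn $t$ the player pulls one arm from the set $M_t$ of living arms, where $1\le|M_t|\le K$ and $K\ge2$. The schedule $(L_j)$ is fixed in advance. By averaging, our guarantees extend to random schedules that are independent of the rewards.

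Each arm has its own prior, announced at its birth, and its reward distribution is drawn from that prior independently of the other arms. Given this distribution, its rewards are i.i.d. and nonnegative with mean $\mu_j$. We assume only that $0<\mathbb E\mu_j<\infty$. Let $\hat X_j(u)$ be the posterior mean of $\mu_j$ after $u$ rewards.

We compare three kinds of player.

- A **clairvoyant** player knows the whole schedule and all priors from the start.
- A **life-aware** player learns $l_j$ when arm $j$ is born.
- A **blind** player knows $K$ and learns of each death when it happens.

The last two know nothing about future births. Let $\mathrm{OPT}$ be the supremum of the expected total reward over clairvoyant players. *Traffic $S$*, for an integer $S\ge1$, means that each turn is repeated $S$ times. We write $\mathrm{Rew}_S$ for an algorithm's expected total reward at traffic $S$, **divided by $S$**. The benchmark $\mathrm{OPT}$ always has traffic 1. Our algorithms treat each repetition as a turn and need neither $S$ nor $n$.

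### 2.1 THE PRICED EXPLORATION ALGORITHMS (PE AND PE-L)

Algorithm 1 has a blind version, PE, and a life-aware version, PE-L. Fix $\epsilon\le1/8$ with $1/\epsilon$ an integer, and put $\delta=\epsilon/8$. Each life is cut into *epochs* of nominal length $W$. An arm has age 1 in its first turn.

| | PE | PE-L |
|---|---|---|
| Epochs | ages $W,\dots,2W-1$, for $W=1,2,4,\dots$ | one epoch, with $W=\lvert L_j\rvert$ |
| An arm is *dying* | never | when $l_j-t+1\le\epsilon W$ |
| Queue order (ties fixed) | latest birth first | shortest life first |
| $K'$ | $K$ | $1$ |

Let $\lambda=1+\ln(1+K')$. An epoch of length $W$ has parameters
$$D=\lfloor\epsilon^2W/\lambda\rfloor,\qquad H=\lfloor\epsilon^3D/100\rfloor,\qquad h=H+1.$$

**Indices.** The exploration rewards of an arm form one sequence of *samples*, shared by all its epochs. Suppose this arm alone may be pulled up to $h$ times at a charge of $x$ per pull. The value of making pull $u$ and continuing optimally is
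$$v_u(x)=\hat X(u-1)-x+\mathbb E\big[v_{u+1}(x)_+\mid\text{first }u-1\text{ samples}\big],\qquad v_{h+1}=0.$$
This function is continuous and strictly decreasing, with a root $G_u\ge0$. The *index* of sample $u\le h$ in this epoch is $\Gamma_u=\min(G_1,\dots,G_u)$. It is determined by the first $u-1$ samples.

**Requests.** An arm with $H=0$ makes no requests. Otherwise it begins the epoch by drawing an independent *patience* $\xi$ with
$$\mathbb P(\xi\le a)=y(a):=\min\{1,(e^{a/D}-1)/K'\},\qquad a\ge0.$$
At turn $t$ the algorithm posts a price $p_t\ge0$ and a tie weight $\beta_t\in[0,1]$. Each sample $u\le H$ of each living arm that is not dying receives the credit
$$\mathbf 1\{\Gamma_u>p_t\}+\beta_t\mathbf 1\{\Gamma_u=p_t\}.$$
The sample is *requested* when its total credit in the epoch first reaches $\xi$.

**Prices.** Let $Q_t(p,\beta)$ be the expected number of requests at turn $t$ if $(p,\beta)$ is posted, counting repeats of requests from earlier epochs. The expectation is over samples and patiences, without conditioning on any observation. Take
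$$p_t=\min\{p\ge0:Q_t(p,0)\le\delta\}.$$
If $p_t=0$, take $\beta_t=0$. Otherwise choose $\beta_t$ so that $Q_t(p_t,\beta_t)=\delta$. These choices exist because $Q_t(\cdot,0)$ is right-continuous, decreases to zero and has left limits $Q_t(\cdot,1)$, while $Q_t$ is continuous in $\beta$. For a given schedule, the prices are deterministic.

> **Algorithm 1: PE and PE-L**
>
> Draw $\omega$ uniformly from $\{1,\dots,1/\epsilon\}$. At each turn $t$:
> 1. Post $(p_t,\beta_t)$ and update the credits.
> 2. If $t\equiv\omega \pmod{1/\epsilon}$ and some living arm has a requested sample not yet drawn, draw the next sample of the first such arm in the queue order.
> 3. Otherwise, play the living arm with the highest posterior mean given the samples drawn, and ignore the resulting observation.

The requested samples of an arm form an initial segment, because $\Gamma_u$ is nonincreasing in $u$. The algorithm therefore needs only the status of each arm's next undrawn sample, which it can compute from what it has seen.

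> **Theorem 2.1.** There is an absolute constant $C$ such that, for every schedule, all priors and every $S\ge1$, both PE and PE-L satisfy
>
> (i) $\mathrm{OPT}\le C\epsilon^{-6}(1+\lambda/S)\,\mathrm{Rew}_S$;
>
> (ii) $\mathrm{Rew}_S\ge(1-C\epsilon)\,\mathrm{OPT}$ whenever $S\ge\lambda\epsilon^{-9}$.
>
> Here $\lambda=1+\ln(1+K)$ for PE and $\lambda=1+\ln2$ for PE-L.

The proof is in Supplement A. With $S=1$ and $\epsilon=1/8$, part (i) says that ignorance of future births costs a constant factor, and that ignorance of deaths as well costs $O(\log K)$. Part (ii) turns the same factors into traffic. Neither bound depends on the horizon, the spread of the lifetimes or the range of the rewards.

PE cannot recognize a dying arm. Instead it limits how fast exploration of any arm may grow, so that new effort is proportional to earlier effort that is already earning reward. The logarithm counts the doublings from a request probability of about $1/K$ to certainty.

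### 2.2 THE REINVESTMENT ALGORITHM (RI)

Call a game *noiseless* if every pull of arm $j$ pays exactly $\mu_j$. This is the state-aware setting of Chakrabarti et al. (2008). Here the same principle takes a simpler form: explore each arm in proportion to what it is expected to be earning. Fix $\epsilon<1/4$ and define
$$g_j(\rho)=\mathbb E(\mu_j-\rho/\epsilon)_+.$$

> **Algorithm 2: RI (blind)**
>
> Give each newborn arm the weight $x_j(s_j-1)=\epsilon^2/K$. At each turn $t$:
> 1. Find $\rho_t>0$ and new weights satisfying
> $$x_j(t)=\min\Big\{\epsilon,\ \frac{x_j(t-1)}{(1-g_j(\rho_t)/\rho_t)_+}\Big\},\qquad\sum_{j\in M_t}x_j(t)g_j(\rho_t)=\rho_t.$$
> 2. Independently of the past, nominate at most one arm, choosing $j$ with probability $x_j(t)-x_j(t-1)$.
> 3. Each living arm already *opened* claims the turn with probability $(1-\rho_t/(\epsilon\mu_j))_+$.
> 4. Play a claimant if there is one. Otherwise play and open the nominee. If there is neither, play any arm and ignore the result.

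Division by zero gives $+\infty$. The sum in step 1 is continuous and nonincreasing in $\rho_t$, and positive near zero, so there is a unique solution. Step 2 is valid because $x_j(t)-x_j(t-1)\le x_j(t)g_j(\rho_t)/\rho_t$.

> **Theorem 2.2.** In every noiseless game, RI satisfies
> $$\mathrm{OPT}\le\frac{2\ln(K/\epsilon)+2/\epsilon}{1-4\epsilon}\,\mathrm{Rew}_1.$$
> For $\epsilon=\min\{1/8,(\ln K)^{-1/2}\}$, the factor is $2\ln K+O(\sqrt{\ln K})$.

The proof is in Supplement B. The 2 is the constant in Hardy's inequality for harmonic means, and the next section shows that it cannot be lowered.

## 3 GAMES IN WHICH LIFETIMES MATTER

In the following games the lifetimes are independent random variables, and the blind player may know their laws. Rewards are averaged over the lifetimes.

> **Theorem 3.1.** There are noiseless games with at most $K$ living arms in which a life-aware algorithm earns $A>0$ at traffic 1, while every blind algorithm, at every traffic $S$, obeys the following bounds.
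>
> (i) In a game with fixed birth times, $A\ge(2-o(1))\dfrac{\ln K}{S}\,\mathrm{Rew}_S$ as $K\to\infty$.
>
> (ii) In a game with a common prior, geometric lifetimes and immediate replacement, $A\ge\dfrac{\lfloor\log_2K\rfloor}{4S}\,\mathrm{Rew}_S$.

The proof is in Supplement C. Thus the dependence on $K$ is optimal in both parts of Theorem 2.1, already in the timed-death model of Chakrabarti et al. (2008). For noiseless games, the largest ratio between the best life-aware reward and the best blind reward is $(2+o(1))\ln K$. The theorem also shows that knowing the law of the lifetimes, as one does when estimating them from expired arms, cannot replace knowing the lifetimes themselves.

**Why rewards and not regrets.** The ratio of Bayes regrets is unbounded even for $K=2$. Start with two arms, each of which always pays 1 with probability $\eta=1/(n-1)$ and always pays 0 otherwise. After turn 1, replace a random one by an arm known to pay $1/2$.

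A life-aware player tries the survivor first and has regret at most $\eta$. A blind player misses the survivor with probability $1/2$. It then has regret at least $(1-\eta)/2$ if it ever tries that arm, and $1/2$ if it never does. The ratio is at least $(n-2)/4$.

**Why mortality matters.** Suppose arms may sleep and return, and let $K$ be a square. In each of $K$ turns offer $K$ fresh arms of the above kind, with $\eta\to0$. Then bring back one random arm from each turn for $\sqrt K$ more turns. To first order, a clairvoyant player earns at least $\eta K^{3/2}$. A blind player has on average tried just one returning arm, and earns at most $3\eta K$ in all. For sleeping bandits the gap is therefore polynomial in $K$.

## 4 CONCLUSIONS

Knowing lifetimes can multiply the optimal reward by $\Theta(\log K)$ and by no more. All other knowledge of the schedule adds only a constant factor, and logarithmically more traffic compensates almost fully for having none. These results assume known independent priors and deaths that do not depend on the pulls. The constants in Theorem 2.1 are large and have not been optimized. The sharp constant for noisy rewards and the best dependence on $\epsilon$ remain open.

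# Supplement

## A The reward bound of PE and PE-L

We prove Theorem 2.1, using Propositions 1 and 2 of Supplement D. Turns and lives are measured in the game with traffic $S$, and an empty maximum is 0. The definitions give
$$h>\frac{\epsilon^5W}{100\lambda},\qquad D<100\epsilon^{-3}h,\qquad h\le\frac{\epsilon^3D}{50}\le\frac{\epsilon^5W}{50}\ \text{ if }H\ge1.\tag{1}$$

We use a standard consequence of independence. Suppose an adaptive procedure ends after seeing the first $N_j$ samples of each arm. Then its posterior mean for $\mu_j$ is $\hat X_j(N_j)$. Moreover, once its own randomness and the other arms' samples are fixed, $N_j$ is a stopping time for arm $j$.

**First step: Planned knowledge.**

Call a sample *held* at turn $t$ if it was requested in the current epoch no later than turn $t-D$. Let $\tau_j(t)$ be the number of held samples, and put $V_j(t)=\hat X_j(\tau_j(t))$. The $V_j(t)$ are independent across arms, because prices are deterministic.

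Credit is nondecreasing in the index. Hence, given the patience,
$$\tau_j(t)=\#\{u\le H:\Gamma_u\in\mathcal A\}$$
for a deterministic upward-closed set $\mathcal A$. When $H=0$ we take $\mathcal A=\mathbb R$.

Let $z_t$ be the smallest $z>0$ with $\sum_{j\in M_t}\mathbb E[V_j\mathbf 1\{V_j>z\}]\le z/\epsilon$. Set
$$U_t=\mathbb E\max\big(z_t,\max_{j\in M_t}V_j\big),\qquad Z=\sum_tz_t\le\sum_tU_t.$$
The definition of $z_t$ gives
$$\sum_{j\in M_t}\mathbb E(V_j-z_t)_+\le z_t/\epsilon\le\sum_{j\in M_t}\mathbb E[V_j\mathbf 1\{V_j\ge z_t\}].\tag{2}$$
Define
$$w_x(t)=\sum_{j\in M_t}h_j^{-1}\,\mathbb E\,\#\{u\le\tau_j(t):\Gamma_{j,u}\ge x\}.$$
Proposition 1(a) and (2) imply $\int_{z_t}^\infty w_x(t)\,dx\le z_t/\epsilon$. Since $w_x(t)$ is nonincreasing in $x$,
$$w_x(t)\le\epsilon^{-2}\ \text{ for }x\ge(1+\epsilon)z_t,\qquad\int_0^\infty\min(w_x(t),\epsilon^{-2})\,dx\le2\epsilon^{-2}z_t.\tag{3}$$

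**Second step: Lower bound for the reward.**

We show that
$$S\cdot\mathrm{Rew}_S\ge(1-3\epsilon)\sum_tU_t.\tag{4}$$

Fix $t$ and an arm $j\in M_t$ whose current parameters $D,H$ have $H\ge1$. Let $Y(k)$ count the first-time requests made in turns $t-k,\dots,t-1$ by arms ahead of $j$ in the queue order. These arms contribute independently, and each contributes at most $H$ because its epochs are no longer than that of $j$. Thus $\mathbb EY(k)\le\delta k$ and $\operatorname{Var}Y(k)\le H\delta k$.

Let $F_j$ be the event that $Y(k)\ge2\delta k$ for some $k\in\{2D,4D,8D,\dots\}$. It depends only on the other arms. Chebyshev's inequality gives
$$\mathbb P(F_j)\le\sum_{i\ge1}\frac{H}{\delta2^iD}\le\epsilon^2.$$
Put $F_j=\emptyset$ if $H=0$.

Outside $F_j$, every held sample of $j$ is drawn before turn $t$. To see this, suppose one is not. Call a turn *busy* if, after its requests are made, $j$ or an arm ahead of $j$ is alive and has an undrawn request. Let $k\ge D$ be maximal such that $t-k,\dots,t-1$ are busy. At least $\lfloor\epsilon k\rfloor$ samples of these arms are drawn in these turns. By maximality, all were first requested in these turns, and at most $H-1$ belong to $j$. Hence
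$$Y(k)\ge\epsilon k-H\ge4\delta k.$$
Choosing $i$ with $k<2^iD\le2k$ shows that $F_j$ occurs.

Next, let $V'_j=V_j$ if $V_j>z_t$ and $V'_j=0$ if $V_j<z_t$. If $V_j=z_t$, choose between these two values by an independent coin. By the definition of $z_t$ and (2), its bias can be chosen so that $\sum_j\mathbb EV'_j=z_t/\epsilon$. Let $P_0$ be the probability that all $V'_j$ vanish. Independence gives
$$\mathbb E\max_jV'_j\ge\sum_j\mathbb EV'_j\prod_{i\ne j}\mathbb P(V'_i=0)\ge P_0z_t/\epsilon.$$
Therefore $U_t=\mathbb E\max_jV'_j+P_0z_t\le(1+\epsilon)\mathbb E\max_jV'_j$.

Let $J^*$ be the arm with the largest positive $V'_j$, with ties broken in a fixed order. Define $J$ in the same way among the arms whose held samples have all been drawn. An undefined choice earns zero. The choice $J$ uses only drawn samples and independent randomness, so step 3 of Algorithm 1 earns at least $\mathbb E\mu_J$.

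On $\{J^*=j\}\setminus F_j$ we have $J=j$, and this event depends on the samples of arm $j$ only through its held ones. So, for every $\omega\not\equiv t$,
$$\mathbb E\mu_J\ge\sum_j\mathbb E\big[V'_j\mathbf 1\{J^*=j\}\mathbf 1_{F_j^c}\big]\ge\mathbb E\max_jV'_j-\epsilon^2\sum_j\mathbb EV'_j\ge(1-2\epsilon)U_t.$$
Averaging over $\omega$ and summing over $t$ proves (4).

**Third step: Upper bound for the prices.**

We show that
$$\sum_t(p_t-z_t)_+\le53\epsilon Z,\qquad\text{and hence}\qquad\sum_tp_t\le8Z.\tag{5}$$

*For PE.* If $a'\le a\le a'+D-1$, the formula for $y$ gives
$$y(a+1)-y(a)\le(e^{1/D}-1)e^{(D-1)/D}\Big(y(a')+\frac1K\Big)\le\frac eD\Big(y(a')+\frac1K\Big).$$
Apply this to each sample, where $a$ is its credit after turn $t-1$ and $a'$ its credit after turn $t-D$. Given the samples, $y(a')$ is the probability that it is held. For $x=(1+\epsilon)z_t$, (1) and (3) yield
$$Q_t(x,0)\le\frac{e\epsilon^3}{50}\big(w_x(t)+1\big)\le\delta.$$
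Thus $p_t\le(1+\epsilon)z_t$ at every turn.

*For PE-L.* Fix $x>0$ and let $B_x=\{t:(1+\epsilon)z_t\le x\le p_t\}$. Let $a_{j,r}$ be the expected number of requests of arm $j$ at turn $r$. For $r\in B_x$ we have $\sum_ja_{j,r}=\delta$, and all these requests have index at least $x$. Put
$$P(t)=\sum_jh_j^{-1}\sum_{r\in B_x,\ t-D_j<r\le t}a_{j,r}.$$
By (1), $\sum_tP(t)\le12.5\,\epsilon^{-2}|B_x|$. So the set $B'=\{t\in B_x:P(t)\le25\epsilon^{-2}\}$ contains at least half of $B_x$. Now put
$$\tilde w(t)=\sum_{j\in M_t}h_j^{-1}\sum_{r\in B',\ r\le t-D_j}a_{j,r}\ \le\ w_x(t).$$
If $\tilde w(t)>0$, let $t^*$ be the last turn of $B'$ up to $t$. Every term of $\tilde w(t)$ is counted in $w_x(t^*)$ or in $P(t^*)$, so $\tilde w(t)\le26\epsilon^{-2}$.

Dying arms make no requests. Each request is therefore held for at least $\epsilon W-D\ge\epsilon W/2\ge25\epsilon^{-4}h$ turns. Consequently
$$\epsilon^{-3}|B_x|\le25\epsilon^{-4}\delta|B'|\le\sum_t\tilde w(t)\le26\sum_t\min(w_x(t),\epsilon^{-2}).$$
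Integrating over $x$ and using (3) gives $\sum_t(p_t-(1+\epsilon)z_t)_+\le52\epsilon Z$, which proves (5).

**Fourth step: Samples that are certainly held.**

Obtain the *core* $L'_j$ from $L_j$ by deleting the first $\lfloor\epsilon W\rfloor$ turns of every epoch, all epochs with $W\le\epsilon|L_j|$, and all turns in which $j$ is dying. This deletes at most $4\epsilon|L_j|$ turns. Write $M'_t=\{j:t\in L'_j\}$. By (1), at core turns,
$$h_j>|L_j|/\kappa,\qquad\kappa:=100\lambda\epsilon^{-6}.\tag{6}$$

For $t\in L'_j$, let $I$ be the current epoch up to and including $t$, so that $|I|>\epsilon W$. Let $\zeta_j(t)$ be the $\lceil\epsilon^2W\rceil$-th smallest price in $I$. By turn $t-D$, any index above $\zeta_j(t)$ has collected credit at least
$$\epsilon^2W-D\ge D\ln(1+K')\ge\xi.$$
Hence, for every value of the patience,
$$\mathcal A\supseteq(\zeta_j(t),\infty).\tag{7}$$

Prices are at least $\zeta_j(t)$ on a fraction $1-\epsilon$ of $I$, and therefore on a fraction $\epsilon^2/2$ of $L_j$. Put
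$$q_t=\max\big(z_t,\max_{j\in M'_t}\zeta_j(t)\big),\qquad\bar\zeta_j=\max_{t\in L'_j}\zeta_j(t).$$
Proposition 2, applied to the prices with each of these fractions, combines with (5) to give
$$\sum_t(q_t-z_t)\le4\epsilon\sum_tp_t+53\epsilon Z\le85\epsilon Z,\qquad\sum_t\max_{j\in M_t}\bar\zeta_j\le32\epsilon^{-2}Z.\tag{8}$$

**Fifth step: Proof of part (ii).**

Run any clairvoyant policy at traffic 1 on the same sample sequences. Let $N_j$ be its number of pulls of arm $j$, and let $O$ be its expected reward. Then $N_j\le|L_j|/S$. Also, on every sample path and for all $c_j\ge0$,
$$S\sum_jc_jN_j\le\sum_t\max_{j\in M_t}c_j.\tag{9}$$
Since $O=\mathbb E\sum_jN_j\hat X_j(N_j)$, it follows that
$$S\cdot O\le\sum_t\mathbb E\max_{j\in M_t}\hat X_j(N_j)\le(1+16\epsilon)\sum_t\mathbb E\max_{j\in M'_t}\hat X_j(N_j).\tag{10}$$
The second inequality is Proposition 2, applied pathwise to the intervals $L_j$ with $\gamma=1-4\epsilon$.

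Fix $t$, and reveal the held samples in addition to the clairvoyant's. By Jensen's inequality, replacing $N_j$ by $\max(N_j,\tau_j)$ cannot decrease the expected maximum. Thus
$$\mathbb E\max_{j\in M'_t}\hat X_j(N_j)\le U_t+(q_t-z_t)+\sum_{j\in M'_t}\mathbb E\big[(\hat X_j(N_j)-\zeta_j(t))_+\mathbf 1\{N_j>\tau_j\}\big].$$

Suppose $S\ge\lambda\epsilon^{-9}$. Then $S\ge2\kappa$, so $N_j\le h_j/2$ by (6). By (7) and Proposition 1(c), the $j$-th term of the last sum is at most $2\kappa\bar\zeta_j\mathbb EN_j/|L_j|$. By (8) and (9), the total of these terms over all turns is at most
$$2\kappa\sum_j\bar\zeta_j\mathbb EN_j\le\frac{64\kappa\epsilon^{-2}}SZ\le6400\epsilon Z.$$
Hence $S\cdot O\le(1+16\epsilon)(1+6485\epsilon)\sum_tU_t$. Together with (4), this proves (ii).

**Sixth step: Proof of part (i).**

Let $c_j$ be a median of $q_t$ over $L'_j$. At least $|L_j|/4$ core turns have $q_t\le c_j$. At each of them, (6), (7) and Proposition 1(b) give
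$$\mathbb E(\hat X_j(N_j)-c_j)_+\le\mathbb E(V_j(t)-z_t)_++\kappa c_j\mathbb EN_j/|L_j|.$$
Averaging over these turns,
$$|L_j|\,\mathbb E(\hat X_j(N_j)-c_j)_+\le4\sum_{t\in L_j}\mathbb E(V_j(t)-z_t)_++\kappa c_j\mathbb EN_j.$$
At least $|L_j|/4$ turns of $L_j$ also have $q_t\ge c_j$. Proposition 2 and (8) therefore give $\sum_t\max_{j\in M_t}c_j\le8\sum_tq_t\le96Z$. The first inequality of (10), followed by (2) and (9), now yields
$$S\cdot O\le\sum_t\max_{j\in M_t}c_j+\sum_j|L_j|\,\mathbb E(\hat X_j(N_j)-c_j)_+\le\Big(96+\frac4\epsilon+\frac{96\kappa}S\Big)Z.$$
Together with (4), this proves (i). ∎

## B The reward bound of RI

We prove Theorem 2.2. Put $z_t=\rho_t/\epsilon$. For a given schedule, these numbers and all weights are deterministic.

**First step: Lower bound for the reward.**

Toss the claim coin $c_{j,t}\in\{0,1\}$ for every living arm, opened or not. Then
$$\mathbb E[\mu_jc_{j,t}]=g_j(\rho_t),\qquad\mathbb P(c_{j,t}=1)\le g_j(\rho_t)/z_t.$$
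Say that a living arm $i$ *interferes* at turn $t$ if it was nominated earlier and $c_{i,t}=1$. The probability that some arm interferes is at most $\sum_ix_i(t)g_i(\rho_t)/z_t=\epsilon$.

Fix $j\in M_t$ and condition on its nomination at a turn $r\le t$. By the same union bound, with probability at least $1-3\epsilon$ this is its first nomination and no other arm interferes at $r$ or at $t$. This event is independent of $(\mu_j,c_{j,t})$. When it occurs and $c_{j,t}=1$, arm $j$ is played at turn $t$. Summing over $r$ and $j$, the expected reward at $t$ is at least
$$(1-3\epsilon)\sum_{j\in M_t}\Big(x_j(t)-\frac{\epsilon^2}K\Big)g_j(\rho_t)\ge(1-4\epsilon)\rho_t.$$
The last inequality uses $g_j(\rho_t)\le\rho_t/\epsilon$. This holds because $g_j(\rho_t)<\rho_t$ if $x_j(t)<\epsilon$, and $\epsilon g_j(\rho_t)\le\rho_t$ otherwise.

**Second step: Upper bound for OPT.**

Let $f_{j,t}$ be the probability that a given clairvoyant policy first pulls $j$ at turn $t$. That event is independent of $\mu_j$, so the policy's expected reward is at most
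$$\sum_tz_t+\sum_{j,t}f_{j,t}\sum_{r=t}^{l_j}g_j(\rho_r).$$
Since $\sum_tf_{j,t}\le1$, the terms with $x_j(r)=\epsilon$ contribute at most $\sum_r\rho_r/\epsilon$.

For given $j$ and $t$, the remaining turns, if any, form an interval $[t,l]$. At each of them $\ln x_j$ grows by at least $g_j(\rho_r)/\rho_r$. Hence
$$\sum_{r=t}^lg_j(\rho_r)/\rho_r\le\ln(K/\epsilon).$$
Both $g_j(\rho)$ and $1/\rho$ are nonincreasing in $\rho$. Chebyshev's sum inequality therefore gives
$$\sum_{r=t}^lg_j(\rho_r)\le\ln(K/\epsilon)\,\frac{l-t+1}{\sum_{r=t}^l1/\rho_r}.$$
Since $\sum_jf_{j,t}\le1$, Proposition 3 bounds the total of these terms by $2\ln(K/\epsilon)\sum_t\rho_t$. Thus
$$\mathrm{OPT}\le\big(2/\epsilon+2\ln(K/\epsilon)\big)\sum_t\rho_t,$$
and the first step completes the proof. ∎

## C The lower bounds

We prove Theorem 3.1. Charge to the first pull of an arm the product of $\mu_j$ and its remaining life, counted in original turns and including the current one. These charges sum, in expectation, to at least $\mathrm{Rew}_S$. There are at most $S$ first pulls per turn. For a blind player, the two factors are independent given the history.

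**Part (i).** Let $\Lambda=\ln K-3\sqrt{\ln K}$ and $n=\lfloor e^{\sqrt\Lambda}\rfloor$. Label the turns backwards, as $n,n-1,\dots,1$. At each turn $r\ge\Lambda^2$, a batch of $\lfloor(K-1)/n\rfloor$ arms is born. For large $K$ this number is at least $\Lambda ne^{\Lambda+4}$. Put
$$b_r=\frac{2\Lambda}{r(r+1)}.$$
An arm of batch $r$ has $\mu_j=1$ with probability $\eta b_r$, and $\mu_j=0$ otherwise. If it is alive at turn $i\ge2$, it survives to turn $i-1$ with probability $(1-b_ri)(i-1)/i$. Note that $b_ri\le2/\Lambda$. One further arm lives throughout and pays $\eta^2$.

The expected remaining life $e_i$ of an arm of batch $r$ at turn $i$ satisfies
$$e_1=1,\qquad e_i=1+(1-b_ri)\frac{i-1}i\,e_{i-1}.$$
By induction, $e_i\le1/(b_ri)$. A blind first pull at turn $i$ therefore has expected charge at most $\eta/i$, whichever batch it uses. Hence
$$\mathrm{Rew}_S\le S\eta(1+\ln n)+n\eta^2.$$

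An arm of batch $r$ lives to the end with probability
$$\frac1r\prod_{i=2}^r(1-b_ri)\ge\frac1n\exp\Big(-\frac{\Lambda}{1-2/\Lambda}\Big)\ge\frac{e^{-\Lambda-4}}n.$$
So each batch contains such an arm with probability at least $1-e^{-\Lambda}$. The life-aware player tries one from each batch that has one, until some arm pays 1, and then keeps that arm. Given the schedule, its search has stopped before any given turn with probability at most $n\eta$. Thus
$$A\ge(1-n\eta)(1-e^{-\Lambda})\sum_{\Lambda^2\le r\le n}\eta b_rr.$$
Taking $\eta=n^{-2}$ gives $A\ge(2-o(1))\Lambda\eta\ln n$, which proves (i).

**Part (ii).** Keep $K$ arms alive. After each turn, each dies with probability $1/2$ and is replaced. Every arm has $\mu_j=1$ with probability $\eta$, and $\mu_j=0$ otherwise. A blind first pull has expected charge at most $2\eta$, so $\mathrm{Rew}_S\le2S\eta n$.

Let $m=\lfloor\log_2K\rfloor$. In each of the first $n-m$ turns, some newborn lives at least $m$ turns with probability at least $1-(1-2^{-m})^K\ge1-1/e$. The life-aware player tries such arms and keeps the first that pays 1 until it dies. This gives
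$$A\ge(1-n\eta)(1-1/e)\,\eta m(n-m).$$
Taking $n$ large and then $\eta$ small proves (ii). ∎

## D Useful results

The first proposition builds on the prevailing-charge identity of Weber (1992).

> **Proposition 1.** Fix an arm, a horizon $h$ and an upward-closed set $\mathcal A\subseteq\mathbb R$. Let $\tau=\#\{u\le h-1:\Gamma_u\in\mathcal A\}$, let $x\ge0$, and let $N$ be a bounded stopping time.
>
> (a) $\mathbb E\sum_{u\le h}(\Gamma_u-x)_+\mathbf 1\{\Gamma_u\in\mathcal A\}\le h\,\mathbb E(\hat X(\tau)-x)_+$.
>
> (b) If $\mathcal A\supseteq(x,\infty)$, then $\mathbb E(\hat X(N)-x)_+\le\mathbb E(\hat X(\tau)-x)_++x\,\mathbb EN/h$.
>
> (c) If also $N\le h/2$, then $\mathbb E[(\hat X(N)-x)_+\mathbf 1\{N>\tau\}]\le2x\,\mathbb EN/h$.

*Proof.* Let $\phi(x)$ be the maximum of $\mathbb E[(\mu-x)\sigma]$ over stopping times $0\le\sigma\le h$. By backward induction, both
$$\sigma(x)=\#\{u\le h:\Gamma_u>x\}\quad\text{and}\quad\sigma^+(x)=\#\{u\le h:\Gamma_u\ge x\}$$
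attain it. So $\phi$ is convex with subgradient $-\mathbb E\sigma(x)$, and it vanishes at infinity. Integrating gives $\phi(x)=\mathbb E\sum_{u\le h}(\Gamma_u-x)_+$.

For (a), let $\sigma=\#\{u\le h:\Gamma_u\in\mathcal A,\ \Gamma_u>x\}$. Unless $\mathcal A$ is empty, this is $\sigma(x')$ or $\sigma^+(x')$ for some $x'\ge x$. The left side of (a) then equals
$$\phi(x')+(x'-x)\mathbb E\sigma=\mathbb E[(\mu-x)\sigma].$$
The first $\tau$ samples determine $\Gamma_1,\dots,\Gamma_{\tau+1}$, and hence $\sigma$. We may therefore replace $\mu$ by $\hat X(\tau)$, and $\sigma\le h$ gives (a).

Given a stopping time $\nu\le h$, define another by
$$\nu'=\begin{cases}\nu&\text{if }N<\nu,\\ N&\text{if }\nu\le N<h\text{ and }\hat X(N)\le x,\\ h&\text{otherwise.}\end{cases}$$
The first $N$ samples determine $\nu'-\nu$, and $\nu'-\nu\le N$ whenever $\hat X(N)\le x$. Since $\hat X(N)\ge0$,
$$\phi(x)-\mathbb E[(\mu-x)\nu]\ge\mathbb E[(\hat X(N)-x)(\nu'-\nu)]\ge\mathbb E\big[(\hat X(N)-x)_+(h-\nu)\mathbf 1\{N\ge\nu\}\big]-x\,\mathbb EN.$$
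For (b), take $\nu=0$ and bound $\phi(x)$ by (a). For (c), take $\nu=\sigma(x)$, which makes the left side zero. If $\tau<N\le h/2$, then $\tau<h-1$, so $\nu\le\tau<N$ and $h-\nu\ge h/2$. This gives (c). ∎

The second is a form of the classical covering lemma for intervals.

> **Proposition 2.** Let $f\ge0$ be a function of the turn, and let $0<\gamma\le1$. Let $I_i$ be finitely many intervals, with numbers $c_i\ge0$ such that $f\ge c_i$ on at least a fraction $\gamma$ of $I_i$. Put $g(t)=\max\{c_i:t\in I_i\}$. Then
> $$\sum_t(g-f)_+\le\frac{2(1-\gamma)}\gamma\sum_tf,\qquad\sum_tg\le\frac2\gamma\sum_tf.$$

*Proof.* Fix $x\ge0$ and let $T=\{f>x\}$. Among the intervals with $c_i>x$, take a minimal subfamily with the same union $\{g>x\}$. It covers each turn at most twice. Summing over this subfamily,
$$|\{g>x\}\setminus T|\le\sum_i|I_i\setminus T|\le\frac{1-\gamma}\gamma\sum_i|I_i\cap T|\le\frac{2(1-\gamma)}\gamma|T|.$$
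Integrating over $x$ gives the first inequality, which implies the second. ∎

The third is a maximal form of the Hardy inequality for harmonic means (see Knopp, 1928). Its proof uses F. Riesz's rising-sun argument.

> **Proposition 3.** For $\rho_1,\dots,\rho_n>0$, let $\bar\rho_t$ be the largest harmonic mean of $\rho_t,\dots,\rho_l$ over $l\ge t$. Then $\sum_t\bar\rho_t\le2\sum_t\rho_t$.

*Proof.* Fix $x>0$. We have $\bar\rho_t>x$ exactly when $\sum_{r=t}^l(1-x/\rho_r)>0$ for some $l$. Take the first such $t$ and the smallest such $l$. Every tail of this sum is positive, so $\bar\rho_r>x$ throughout $[t,l]$. Repeating to the right of $l$ shows that
$$\sum_{t:\ \bar\rho_t>x}(1-x/\rho_t)\ge0.$$
Integrating over $x$ gives $\sum_t\bar\rho_t^2/\rho_t\le2\sum_t\bar\rho_t$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_t\bar\rho_t\Big)^2\le\sum_t\rho_t\sum_t\frac{\bar\rho_t^2}{\rho_t}\le2\sum_t\rho_t\sum_t\bar\rho_t.\qquad∎$$
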